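# The Cost in Output Weights of Improving the Order $n^{-r/d}$ for Neural Networks in Chebyshev-Weighted $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev-weighted Sobolev class of smoothness $r$ on $[-1,1]^d$, $d\ge2$, is approximated by networks with one hidden layer of $n$ units and output weights of $\ell_1$ norm at most $B$. The units receive arguments in a fixed compact interval, on which all derivatives of the activation are bounded away from zero. For every such activation and $1\le p\le\infty$, the error in the weighted $L_p$ norm is at least a constant times
$$\max\{(\log B)^{-r},\ (n\log\log B)^{-r/d},\ n^{-r/(d-1)}\}.$$
For each $\varepsilon>0$ we construct one activation of this kind that attains the bound up to a constant when $p\ge2$ and $\log B\notin(n^{1/d},n^{(1+\varepsilon)/d})$. In all other cases it attains the bound up to a factor $O((\log n)^{r/d})$. Thus the exponent $r/d$ can be improved, and any improvement requires doubly exponential output weights.

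## 1. Introduction

Feedforward networks are a standard tool for approximating functions of several variables. A network with one hidden layer computes
$$\sum_{k=1}^n c_k\phi(a_k\cdot x+b_k),\tag{1.1}$$
where $\phi$ is the activation, $a_k\in\mathbb R^d$ are the inner weights, $b_k$ the thresholds and $c_k$ the output weights. Density was proved by Cybenko [1], among others. For functions with $r$ derivatives, Mhaskar [2] obtained the order $n^{-r/d}$ with smooth activations.

Wang, Yang and Jing [3] give this order in the Chebyshev-weighted norm. They assume that each derivative of $\phi$ is bounded, and that all derivatives are bounded away from zero. These assumptions can hold only on a bounded interval, so they confine $a_k$ and $b_k$ to a bounded set. Besides $n$, the one resource left is $B=\sum|c_k|$, which the finite differences of [3] leave uncontrolled. We ask how far the order can be improved under these assumptions, and at what cost in $B$.

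Several limits are known. No sum of $n$ ridge functions does better than $n^{-r/(d-1)}$ [4, 5]. Maiorov and Pinkus [6] attained this order by storing a dense set of functions along the graph of $\phi$, which requires unbounded thresholds. Maiorov and Meir [7] proved the lower bound $(n\log n)^{-r/d}$ for logistic and piecewise polynomial activations.

For Lipschitz activations and parameters bounded by $B$, the entropy method of Petrova and Wojtaszczyk [8] leads to the lower bound $(n\log(nB))^{-r/d}$. Li, Shen, Yang and Zhang [9] showed that such a logarithmic dependence on the parameter bound is sharp for deeper networks with a suitable Lipschitz activation. For analytic activations, Attali [10] compared networks with polynomials, obtaining a bound that does not involve the number of units.

In this paper we show that the assumptions of [3] lead to a different law. For $d\ge2$, the error is always at least a constant times
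$$\Delta(n,B)=\max\{(\log B)^{-r},\ (n\log\log B)^{-r/d},\ n^{-r/(d-1)}\}.\tag{1.2}$$
Our main result is the converse. Given $\varepsilon>0$, a single analytic activation satisfying the assumptions has error $O(\Delta(n,B))$ whenever $p\ge2$ and $\log B\notin(n^{1/d},n^{(1+\varepsilon)/d})$. In the remaining cases we lose at most a factor $O((\log n)^{r/d})$.

The first term of (1.2) comes from a polynomial comparison as in [10], and the third from [4, 5]. To our knowledge, the middle term and its attainment are new. The lower bound counts sign vectors, as in [7]. The upper bound takes from [6] the idea of storing functions in the activation. It needs two further ingredients: a ridge expansion with a bounded average number of bits per coefficient, and a way to read dictionaries of all sizes from one analytic function with a bounded number of units and nearly minimal weights.

## 2. Multivariate Ridge Approximation from a Finite Dictionary

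Let $d\ge2$ and $r\ge1$ be integers, $1\le p\le\infty$, $I=[-1,1]$ and $Q=I^d$. Put
$$\|f\|_{p,\omega}=\Big(\int_Q|f|^p\omega\,dx\Big)^{1/p},\qquad \omega(x)=\prod_{i=1}^d(1-x_i^2)^{-1/2},$$
with the essential supremum when $p=\infty$. The class to be approximated is
$$\Psi=\Psi^{r,d}_{p,\omega}=\{f:\ \|f^{(\lambda)}\|_{p,\omega}\le1\text{ for }|\lambda|\le r\},\tag{2.1}$$
where derivatives are weak derivatives.

Positive constants $c,C$ may depend on $d,r,p$ and on the activation. A subscript indicates a further dependence. We fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $I$, and write $\chi(y)=\prod\chi(y_i)$ for vectors $y$.

**Lemma 2.1.** *For $f\in\Psi$ and an integer $m\ge1$ there is a real trigonometric polynomial $f_m=\sum_{|\xi|_\infty<m}a_\xi e^{\mathrm i\xi\cdot x}$ with $|a_\xi|\le C$ and $\|f-f_m\|_{p,\omega}\le Cm^{-r}$. If $p\ge2$, then also $\sum|\xi|_\infty^{2r}|a_\xi|^2\le C$.*

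*Proof.* Let $v(t)=\operatorname{dist}(t,\{-1,1\}+2\pi\mathbb Z)^{-1/2}$ and $v(x)=\prod v(x_i)$. Then $v\ge c$, and $v$ is comparable to $\omega$ on $Q$.

Extend $f$ to $(-2,2)^d$, one variable at a time, by the reflection
$$f(1+t)=\sum_{j=1}^{r+1}\alpha_jf(1-t/j),\qquad \sum_j\alpha_j(-1/j)^i=1\quad(0\le i\le r),$$
and its analogue at $-1$. Multiply by $\chi$ and extend $2\pi$-periodically. The reflections change $v$ by bounded factors. Hence the derivatives of order at most $r$ have norm at most $C$ in $L_p(v)$ on the torus.

Let $K$ be a real even Schwartz function whose Fourier transform is $1$ near $0$ and is supported in $(-1,1)^d$. Put $f_m(x)=\int f(x-y/m)K(y)\,dy$. The coefficient bounds follow from $v\ge c$ and Parseval's identity. All moments of $K$ of positive order vanish, so Taylor's formula gives, almost everywhere,
$$|f-f_m|(x)\le Cm^{-r}\sum_{|\lambda|=r}\int_0^1\!\!\int_{\mathbb R^d}\frac{|f^{(\lambda)}(x-sy/m)|}{\prod_i(1+y_i^2)}\,dy\,ds.$$
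This settles $p=\infty$.

In one variable, the mean of $v$ over any interval centered at $t$ is at most $Cv(t)$. Therefore $\int v(t+sy)(1+y^2)^{-1}dy\le Cv(t)$ for all $s>0$. Jensen's inequality and Fubini's theorem now settle $p<\infty$. ∎

### 2.1. A Quantized Ridge Expansion

For each power of two $\mu\ge1$, the Rudin–Shapiro signs [11] give a polynomial
$$R_\mu(t)=\mu^{-1/2}\sum_{j=\mu}^{2\mu-1}\pm e^{\mathrm ijt},\qquad |R_\mu|\le\sqrt2 .$$
Put $e_{\mu+\nu}(t)=R_\mu(t-2\pi\nu/\mu)$ for $0\le\nu<\mu$. These $\mu$ functions are an orthonormal basis, in $L_2(dt/2\pi)$, of the span of $e^{\mathrm ijt}$, $\mu\le j<2\mu$. This way of producing bounded bases was used by Bourgain [12].

The *cost* of a Gaussian integer $z$ is $\log_2(2+|z|)$. The cost of a string is the sum of the costs of its entries. For real $m,\ell\ge2$, let $\mathcal G(m,\ell)$ consist of the functions
$$\operatorname{Re}\sum_{j\in\mathcal J}z_je_j,$$
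where $(z_j)$ has cost at most $\ell$, and $\mathcal J\subset[1,m)$ is a nonempty interval of integers whose first element is less than $2\ell$ or is a power of two.

We have $\sum_z(2+|z|)^{-4}\le\frac1{16}+\sum_{j\ge1}8j(2+j)^{-4}<\frac12$. So the sum of $2^{-4\,\mathrm{cost}}$ over all nonempty strings is at most $1$, and
$$\#\mathcal G(m,\ell)\le(2\ell+1+\log_2m)\,2^{4\ell}.\tag{2.2}$$
Each member is a trigonometric polynomial of degree less than $2m$, bounded by $2^{\ell+1}$.

Write $\Lambda(m)=1$ if $p\ge2$, and $\Lambda(m)=\log_2m$ if $p<2$.

**Theorem 2.2.** *Let $m\ge2$ be a power of two, $\ell\ge2$ and $f\in\Psi$. There are $g_\nu\in\mathcal G(m,\ell)$, $\theta_\nu\in[-2,2]^d$, and real numbers $|b_\nu|\le2\pi$, $|c_\nu|\le Cm^{r+d}$, such that*
$$\Big\|f-c_0-\sum_{\nu=1}^Jc_\nu g_\nu(\theta_\nu\cdot x+b_\nu)\Big\|_{p,\omega}\le Cm^{-r},\qquad J\le C\Big(m^{d-1}+\frac{m^d\Lambda(m)}{\ell}\Big).\tag{2.3}$$

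*Proof.* Take $f_m$ from Lemma 2.1 and put $X^2=\sum|\xi|_\infty^{2r}|a_\xi|^2$. Then $X\le C$ if $p\ge2$, and $X\le Cm^{r+d/2}$ in all cases.

*Step 1: reduction to $O(m^{d-1})$ directions.* Stable ridge expansions go back to Petrushev [13]. We use the pseudo-polar grid familiar from tomography.

From each pair $\pm\xi\ne0$, select the vector whose first coordinate of maximal modulus is positive. Then $f_m-a_0$ is the real part of the sum of $2a_\xi e^{\mathrm i\xi\cdot x}$ over the selected vectors. Split this sum into $d$ parts according to the position of that coordinate. With $x=(x_1,x')$, the first part is
$$\sum_{j=1}^{m-1}e^{\mathrm ijx_1}u_j(jx'/m),\qquad u_j(y)=\sum_{|\xi'|_\infty\le j}2a_{(j,\xi')}e^{\mathrm i(m/j)\xi'\cdot y}.$$

Expand $\chi u_j=\sum_\alpha v_{j,\alpha}e^{\mathrm i\alpha\cdot y}$ in a Fourier series on $[-\pi,\pi]^{d-1}$. Since $u_j$ has period $2\pi j/m\le2\pi$ in each variable, Parseval's identity gives
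$$\sum_\alpha|v_{j,\alpha}|^2\le C\sum_{|\xi'|_\infty\le j}|a_{(j,\xi')}|^2.$$
The frequencies of $u_j$ lie in $[-m,m]^{d-1}$. Hence $|v_{j,\alpha}|\le C_Am^d|\alpha|_\infty^{-A}$ for every $A$ when $|\alpha|_\infty>2m$. Discarding these terms causes a uniform error $O(m^{-r})$ on $Q$. The remaining terms are multiples of $e^{\mathrm ij\theta\cdot x}$ with $\theta=(1,\alpha/m)$.

Treat the other parts in the same way. Then pass to the basis $e_j$, which is a unitary change on each dyadic block. We obtain a list $\Theta$ of $d(4m+1)^{d-1}$ vectors in $[-2,2]^d$ such that, uniformly on $Q$,
$$f_m(x)=a_0+\operatorname{Re}\sum_{\theta\in\Theta}\sum_{j=1}^{m-1}y_{\theta,j}e_j(\theta\cdot x)+O(m^{-r}),\qquad\sum_{\theta,j}j^{2r}|y_{\theta,j}|^2\le CX^2.\tag{2.4}$$

*Step 2: rounding.* Spencer's theorem [14] says that, for at most $K$ real linear forms in at most $K$ variables with coefficients in $[-1,1]$, some vector of signs makes all the forms $O(\sqrt K)$.

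As in [15], it follows that every real vector can be rounded to an integer vector so that each coordinate changes by at most $1$ and each form by $O(\sqrt K)$. Indeed, first round to multiples of $2^{-q}$, where $2^q\ge K$. Then, for $i=q,\dots,1$, move the odd multiples of $2^{-i}$ by $\pm2^{-i}$, using Spencer's signs.

Put $\eta=m^{-r-d/2}$. Apply this, with $K\le Cm^d$, to the real and imaginary parts of $y_{\theta,j}/\eta$. We get Gaussian integers with $|z_{\theta,j}-y_{\theta,j}/\eta|\le2$ for which
$$Z(x)=\operatorname{Re}\sum_{\theta,j}(z_{\theta,j}-y_{\theta,j}/\eta)\,e_j(\theta\cdot x)$$
is $O(m^{d/2})$ on the grid $m^{-1}\mathbb Z^d\cap[-2,2]^d$.

Everywhere on $\mathbb R^d$ we have $|Z|\le Cm^d$, and the frequencies of $Z$ lie in $[-2m,2m]^d$. Take a Schwartz function $\Phi$ whose Fourier transform is $1$ on $[-2,2]^d$ and is supported in $(-\pi,\pi)^d$. Poisson summation gives
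$$Z(x)=\sum_{\nu\in\mathbb Z^d}Z(\nu/m)\Phi(mx-\nu).$$
For $x\in Q$, the terms outside the grid have $|mx-\nu|_\infty>m$ and contribute $O(1)$. Thus $\eta|Z|\le Cm^{-r}$ on $Q$, and we may replace $y_{\theta,j}$ by $\eta z_{\theta,j}$ in the expansion (2.4).

*Step 3: total cost.* We have
$$2+|z_{\theta,j}|\le(m/j)^r\big(4+m^{d/2}j^r|y_{\theta,j}|\big),\qquad \sum_{j<m}\log(m/j)\le m.$$
By (2.4), the mean of $m^{d/2}j^r|y_{\theta,j}|$ over all $(\theta,j)$ is at most $CX$. By concavity of the logarithm, the total cost of the $z_{\theta,j}$ is at most $Cm^d\log(2+X)\le Cm^d\Lambda(m)$.

*Step 4: cutting the strings.* Fix $\theta$, and let $\Sigma_\theta\ge m-1$ be the cost of its string. Cut $[1,m)$ before every power of two that is at least $\ell$. There are at most $m/\ell$ such cuts. Next isolate each entry of cost greater than $\ell/2$. Finally, cut each remaining interval greedily into pieces of cost at most $\ell$, so that all but its last piece cost more than $\ell/2$. This gives at most $C(1+\Sigma_\theta/\ell)$ pieces.

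Each piece lies in $[1,2\ell)$ or in one dyadic block. Therefore each piece of cost at most $\ell$ represents a member of $\mathcal G(m,\ell)$, translated by at most $2\pi$. An isolated entry contributes
$$(\operatorname{Re}z)\operatorname{Re}e_j+(\operatorname{Im}z)\operatorname{Re}(\mathrm ie_j),$$
which is a combination of two such translates. All multipliers are at most $\eta\max(1,|z_{\theta,j}|)\le C(1+X)$. Summing over $\theta$ proves (2.3). ∎

Two features of this theorem will be used. (i) For $p\ge2$ and $\ell\le m$, one ridge term accounts for about $\ell$ coefficients on average. (ii) The size of the dictionary grows only logarithmically with the bandwidth $m$.

## 3. Approximation by Networks with Bounded Output Weights

Call $\phi\in C^\infty(I)$ *admissible* if it satisfies the assumptions of [3] on $I$:

1. $|\phi^{(k)}(t)|\ge C_\phi>0$ for all $k\ge0$ and $t\in I$;
2. $|\phi^{(k)}(t)|\le l_k<\infty$ for all $k\ge0$ and $t\in I$.

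No interval is named in [3]. It must be bounded, since $|\phi'|\ge C_\phi$ and $|\phi|\le l_0$, and we take it to be $I$. The argument $a\cdot x+b$ lies in $I$ for all $x\in Q$ exactly when $|a|_1+|b|\le1$. We therefore define
$$F_n(B)=\Big\{\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k):\ |a_k|_1+|b_k|\le1,\ \sum_k|c_k|\le B\Big\},$$
$$E_\phi(n,B)=\sup_{f\in\Psi}\ \inf_{g\in F_n(B)}\|f-g\|_{p,\omega}.$$
We call $\sum|c_k|$ the *weight* of a network. Throughout, $n\ge2$, $B\ge16$ and $L=\log B$, so that $\log L\ge1$.

### 3.1. The Lower Bound

**Theorem 3.1.** *If $\phi$ is admissible, or is real analytic on a neighborhood of $I$, then $E_\phi(n,B)\ge c\,\Delta(n,B)$ for $1\le p\le\infty$.*

*Proof.* Since $\omega\ge1$, it suffices to bound unweighted $L_1$ errors from below.

*Step 1: local polynomial approximation.* There is $A_0\ge1$ such that
$$|\phi^{(k)}(t)|\le A_0\,k!\,\big(A_0/(1-|t|)\big)^k\qquad(|t|<1,\ k\ge1).\tag{3.1}$$
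For analytic $\phi$ this follows from Cauchy's estimates.

For admissible $\phi$ it is a form of Bernstein's theorem on regularly monotone functions (see [16]), and the proof is short. The function $|\phi^{(k)}|$ is monotone. So it is at least $|\phi^{(k)}(t)|$ on one of the two intervals of length $\delta=1-|t|$ with endpoint $t$. The $k$th difference on that interval gives $(\delta/k)^k|\phi^{(k)}(t)|\le2^kl_0$. Since $k^k\le e^kk!$, (3.1) follows.

Put $\varrho=1/(2A_0+1)$ and $Q'=\varrho Q$. By (3.1), the Taylor polynomial of degree $k-1$ at $b$ approximates $\phi(t)$ within $A_02^{-k}$ when $|t-b|\le\varrho(1-|b|)$. This has two consequences.

(a) Each $g\in F_n(B)$ is within $CB2^{-k}$, on $Q'$, of a polynomial of degree less than $k$. Indeed, $|a\cdot x|\le\varrho(1-|b|)$ there.

(b) On $I$, the function $\phi$ is within $C2^{-k}$ of a piecewise polynomial $\tilde\phi$ of degree less than $k$ with at most $Ck$ breakpoints. Take the breakpoints $\pm(1-(1-\varrho)^j)$, $0\le j\le\lceil k/\varrho\rceil$. On the two end intervals use constants, which suffice because $\phi$ is Lipschitz.

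*Step 2: sign vectors.* Let $m\ge1$ be an integer and $M=m^d$. Suppose a class $\mathcal H$ of measurable functions produces at most $\frac12e^{M/8}$ sign vectors on every set of $M$ points of $Q'$. We claim that
$$\sup_{f\in\Psi}\inf_{h\in\mathcal H}\|f-h\|_{L_1(Q')}\ge c_0m^{-r}.\tag{3.2}$$

Divide $Q'$ into $M$ cubes $x_i+Q'/m$. Fix a smooth $u\ge0$, not identically zero, supported in the interior of $Q'$. For $\sigma\in\{\pm1\}^M$ put
$$f_\sigma(x)=m^{-r}\sum_i\sigma_iu(m(x-x_i)).$$
After multiplying $u$ by a small constant independent of $m$, all $f_\sigma$ belong to $\Psi$.

Choose any $h_\sigma\in\mathcal H$, fix $y\in Q'$, and let $\sigma$ be uniformly random. By Hoeffding's inequality, $\sigma$ differs from a given sign vector in at most $M/4$ places with probability at most $e^{-M/8}$. So with probability at least $1/2$, it differs in more than $M/4$ places from every sign vector of $\mathcal H$ on the points $x_i+y/m$. Hence
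$$\mathbb E\sum_i|f_\sigma-h_\sigma|(x_i+y/m)\ge\tfrac18Mm^{-r}u(y).$$
Integration over $y$ proves (3.2).

We count sign vectors by Warren's theorem [17], in the form given in [18]. It says that $J\ge v$ polynomials of degree at most $k$ in $v$ real variables produce at most $(8ekJ/v)^v$ sign vectors in $\{-1,0,1\}^J$.

*Step 3: the first two terms of $\Delta$.* Let $A$ be a large integer constant and $k=\lceil AL\rceil$. For all $m\le2A^2L$, the replacement errors $CB2^{-k}$ arising from (a) and (b) are at most $\frac12c_0m^{-r}$.

First let $\mathcal H$ consist of the polynomials of degree less than $k$ in each variable, and put $m=Ak$. There are at most $(8eA^d)^{k^d}\le\frac12e^{M/8}$ sign vectors. Thus $E_\phi(n,B)\ge cL^{-r}$.

For the second term we may assume $n\log L\le L^d$, since otherwise the first term is larger. Put $m=\lceil A(n\log L)^{1/d}\rceil\le2AL$. Let $\mathcal H$ be $F_n(B)$ with $\phi$ replaced by $\tilde\phi$.

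For one unit, the positions of its $M$ arguments relative to the breakpoints are determined by the signs of at most $CkM$ affine functions of $(a,b)$. This gives at most $(CkM)^{d+1}$ possibilities. Once these positions are fixed for all units, the $M$ outputs are polynomials of degree at most $k$ in $(d+2)n\le M$ variables. The logarithm of the number of sign vectors is therefore at most
$$(2d+3)n\log(CkM)\le Cn(\log A+\log L),$$
with $C$ independent of $A$. Since $M\ge A^dn\log L$, Step 2 applies when $A$ is large. It gives $E_\phi(n,B)\ge c(n\log L)^{-r/d}$.

*Step 4: the third term.* By [5, Theorem 1.1], on the Euclidean unit ball there is a function of $W^{r,\infty}$ norm at most $1$ whose $L_1$ distance from every sum of $n$ continuous ridge functions is at least $cn^{-r/(d-1)}$. A bounded Sobolev extension of this function to $Q$, multiplied by a constant, belongs to $\Psi$. ∎

Assumption 1 was used only to know that no derivative changes sign. This property survives affine changes of variable, so the theorem holds with any compact interval in place of $I$.

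### 3.2. Construction of the Activation Function

Our activation has the form
$$\phi(t)=\frac1{2-t}+\psi(t),\qquad\psi\text{ entire, real on }\mathbb R,\quad|\psi(z)|\le\tfrac16\text{ for }|z|\le4.\tag{3.3}$$
Every such function is admissible, because Cauchy's estimates give, on $I$,
$$\frac1{27}\le\frac{k!}{6\cdot3^k}\le\phi^{(k)}(t)\le2\,k!.$$
In particular, $\phi/2$ extends from $I$ to an increasing $C^\infty$ sigmoidal function. The Taylor coefficients of $\phi$ at $0$ satisfy $2^{-j-2}\le\phi_j\le2^{-j}$.

We first need the polynomial approximation of [2, 3], with control of the weight.

**Lemma 3.2.** *Let $\phi$ satisfy (3.3). Let $P$ have total degree at most $s$, where $s\ge1$, and let $|P|\le H$ on $Q$. For $0<\zeta\le1$, some network in $F_{(2s+1)^d}(C^sH/\zeta)$ is uniformly within $H\zeta$ of $P$ on $Q$.*

*Proof.* Consider the Lagrange basis polynomials for the nodes $\nu/(2s)$, $0\le\nu\le2s$. The sum of the moduli of all their coefficients is at most
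$$\sum_\nu\frac{(4s)^{2s}}{\nu!(2s-\nu)!}\le(4e)^{2s}.$$
Let $\mathcal L_\alpha F$ be the coefficient of $u^\alpha$ in the tensor product interpolant of a function $F$ on $[0,1]^d$. It is a combination of the values at the $(2s+1)^d$ nodes, with coefficients of $\ell_1$ norm at most $C^s$.

Take $F(u)=\phi(hu\cdot x/d)$ with $0<h\le1$. Its Taylor polynomial of degree $2s$ is reproduced by the interpolation, and the remainder is at most $h^{2s}$. So for $|\alpha|\le s$,
$$\mathcal L_\alpha F=\phi_{|\alpha|}(h/d)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\,x^\alpha+O(C^sh^{2s}).$$
The factor multiplying $x^\alpha$ is at least $\frac14(h/(2d))^s$.

Expansion in Chebyshev polynomials shows that the monomial coefficients of $P$ have $\ell_1$ norm at most $C^sH$. All monomials use the same units. Hence, for some $C_1\ge1$, we approximate $P$ with error at most $C_1^sh^sH$ and weight at most $C_1^sh^{-s}H$. Choose $h=\zeta^{1/s}/C_1$. ∎

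The next theorem stores a sequence of functions in $\phi$. Later functions must be stored with much smaller amplitudes, so reading one of them means cancelling all its predecessors. We cancel the recent ones by periodicity and the older ones by parity. What is left of the oldest is a polynomial of very low degree.

**Theorem 3.3.** *Let $0<\gamma\le1/10$ and $N_k=2^{(1+\gamma)^k}$. Let $G_k\in C^\infty(\mathbb R)$ be real and supported in $[0,1]$, with $|G_k^{(j)}|\le C_jN_k^{j+1}$ for all $j,k\ge0$. There are $\phi$ of the form (3.3) and an integer $n_0$ with the following property. For every large $k$ there are a polynomial $P_k$ and a network*
$$U_k(t)=\sum_{\nu=1}^{n_0}c_\nu\phi(a_\nu t+b_\nu),$$
*whose arguments lie in $I$ for $0\le t\le1$, such that*
$$\sum_\nu|c_\nu|\le C\exp(N_k^{1+3\gamma}),\qquad\deg P_k\le(\log_2N_k)^{1/3},$$
$$\max_{[0,1]}|G_k-U_k-P_k|\le C_AN_k^{-A}\quad\text{for every }A>0.$$

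*Proof. Step 1: blocks and periods.* Put $\kappa=\log_2(1+\gamma)$, $q=\lceil7/(\gamma\kappa)\rceil$ and $w=2^{q+1}$. Starting from a sufficiently large integer $K_0$, define the increasing sequence
$$K_{i+1}=\lceil6\kappa^{-1}\log_2N_{K_i}\rceil.$$
Then
$$\log_2N_{K_{i+1}}\ge N_{K_i}^6,\qquad2^{K_{i+1}/q}\le N_{K_i}^\gamma.\tag{3.4}$$
Block $i$ consists of the indices $K_i\le k<K_{i+1}$. For these indices put
$$T_k=\frac{2^{(k-K_{i+1})/q}}{4q},\qquad\text{so that}\qquad\frac{N_k^{-\gamma}}{4q}\le T_k\le\frac1{4q}.$$

For $S\subset\{1,\dots,q\}$ let $s_S=\sum_{j\in S}2^{-j/q}$. The polynomial $t^q-2$ is irreducible over $\mathbb Q$, so the numbers $2^{-j/q}$, $1\le j\le q$, are rationally independent. The last of them is $1/2$. Hence $s_S$ is an integer only when $S$ is empty. Fix $0<\delta<1/4$ such that $\operatorname{dist}(s_S,\mathbb Z)>2\delta$ for all nonempty $S$, and put $\tau_k=\delta T_k/(6w)$.

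*Step 2: definition of $\psi$.* For $k$ in block $i$, let $H_k$ be the $T_k$-periodic function equal to
$$G_k(t/\tau_k)+(-1)^iG_k(-t/\tau_k)$$
on $[-T_k/2,T_k/2]$. It is smooth, and $|H_k^{(j)}|\le C_jN_k^{1+(1+\gamma)j}$.

Let $h_k$ be the part of its Fourier series with frequencies of modulus at most $\Omega_k=N_k^{1+2\gamma}$. The frequencies are spaced at least $1$ apart, and the coefficient at frequency $\xi\ne0$ is at most $\|H_k^{(j)}\|_\infty|\xi|^{-j}$. Taking $j$ large gives
$$\|H_k-h_k\|_\infty\le C_AN_k^{-A}\quad\text{for every }A.\tag{3.5}$$
Since $K_0$ is large, the Fourier coefficients of $h_k$ have $\ell_1$ norm at most $CN_k\Omega_k\le N_k^3$. Thus $|h_k^{(j)}|\le N_k^3\Omega_k^j$ on $\mathbb R$ for all $j$.

Let $p_k$ be the Taylor polynomial of $h_k$ at $0$ of order $D_i=\lfloor N_{K_{i+1}}^2\rfloor$. It has parity $(-1)^i$, and
$$|p_k(z)|\le N_k^3e^{\Omega_k|z|},\qquad\max_I|h_k-p_k|\le N_k^3\Big(\frac{e\Omega_k}{D_i+1}\Big)^{D_i+1}\le e^{-D_i}.\tag{3.6}$$
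Define
$$\beta_k=\exp(-N_k^{1+3\gamma}),\qquad\psi=\sum_{k\ge K_0}\beta_kp_k.$$
On any fixed disc, (3.6) gives $\beta_k|p_k|\le\beta_k^{1/2}$ for large $k$. Hence $\psi$ is entire. For $K_0$ large enough it satisfies (3.3), and for $k$ in block $i$ we also have
$$\sum_{j>k}\beta_j\max_I|p_j|\le\beta_k^2,\qquad\sum_{K_i\le j\le k}\beta_j\max_I|p_j-h_j|\le e^{-D_i}\le\beta_k^2.\tag{3.7}$$

*Step 3: cancelling the predecessors.* Fix $k$ in a block $i\ge2$. For a function $F$ put $F^*(t)=\frac12(F(t)+(-1)^iF(-t))$ and
$$\mathcal DF(t)=\sum_{S\subset\{1,\dots,q\}}(-1)^{|S|}F^*(t+s_ST_k),\qquad0\le t\le\delta T_k.$$
Up to sign, $\mathcal D$ applies to $F^*$ the $q$ commuting differences with steps $2^{-j/q}T_k$. It uses $w$ values of $F$, all at points of $[-1/2,1/2]$. We examine its effect on each part of $\phi$.

- It annihilates every block of the opposite parity.
- It maps the contribution of blocks $i-2,i-4,\dots$ to a polynomial $P$. By (3.4), $\deg P\le D_{i-2}\le N_{K_{i-1}}^2\le(\log_2N_k)^{1/3}$.
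- It annihilates $h_{k'}$ for $K_i\le k'<k$. Indeed, write $k-k'=j+aq$ with $1\le j\le q$ and an integer $a\ge0$. The step $2^{-j/q}T_k=2^aT_{k'}$ is then a period of $h_{k'}$.
- It maps $H_k$ to $G_k(t/\tau_k)$. For nonempty $S$, the point $t+s_ST_k$ is at distance more than $\delta T_k>\tau_k$ from $T_k\mathbb Z$, so $H_k$ vanishes there.
- It maps $1/(2-t)$ to a linear combination $R$ of functions $1/(t-z_\nu)$, $1\le\nu\le w$. The poles $z_\nu$ are the real numbers $\pm2-s_ST_k$, so $|z_\nu|\ge1$.

Together with (3.5) and (3.7), this yields
$$\mathcal D\phi(t)=R(t)+P(t)+\beta_k\big(G_k(t/\tau_k)+O_A(N_k^{-A})\big),\qquad0\le t\le\delta T_k.\tag{3.8}$$

*Step 4: cancelling the poles.* We use an alternating sum of the kind that annihilates sums of ridge functions [19], here taken over the parameters of a unit. Put $h=2\tau_k$. For $V\subset\{1,\dots,w\}$ let
$$u_V=1+h\sum_{\nu\in V}z_\nu^{-1}\in[1/2,3/2],$$
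and define
$$\mathcal EF(t)=\sum_V\frac{(-1)^{|V|}}{u_V}\,F\Big(\frac{t+|V|h}{u_V}\Big),\qquad0\le t\le\tau_k.$$

For $F(t)=1/(t-z_\nu)$, the term indexed by $V$ is
$$\frac{(-1)^{|V|}}{t+|V|h-z_\nu u_V}.$$
Adding $\nu$ to a set $V$ that does not contain it leaves the denominator unchanged. The terms cancel in pairs, so $\mathcal ER=0$.

For nonempty $V$, the point $(t+|V|h)/u_V$ lies in $(\tau_k,6w\tau_k]=(\tau_k,\delta T_k]$. There (3.8) holds and $G_k(\cdot/\tau_k)$ vanishes. Consequently,
$$\mathcal E\mathcal D\phi(t)=\mathcal EP(t)+\beta_k\big(G_k(t/\tau_k)+O_A(N_k^{-A})\big),\qquad0\le t\le\tau_k.$$
Take $U_k(t)=\beta_k^{-1}(\mathcal E\mathcal D\phi)(\tau_kt)$ and $P_k(t)=-\beta_k^{-1}(\mathcal EP)(\tau_kt)$. The network has $n_0=w2^w$ units and weight at most $w2^w\beta_k^{-1}$. ∎

### 3.3. The Order of Approximation

We can now prove the main result.

**Theorem 3.4.** *Let $0<\varepsilon\le1$. There is an admissible activation of the form (3.3), depending only on $\varepsilon$, such that for all $d\ge2$, $r\ge1$, $1\le p\le\infty$, $n\ge2$ and $B\ge16$,*
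$$c\,\Delta(n,B)\le E_\phi(n,B)\le C(\log n)^{r/d}\Delta(n,B).$$
*Moreover, $E_\phi(n,B)\asymp\Delta(n,B)$ in each of the following cases:*

*(a) $\log B\le n^{1/d}$;*

*(b) $p\ge2$ and $\log B\ge n^{(1+\varepsilon)/d}$;*

*(c) $\log\log B\ge n^{1/(d-1)}\log_2n$.*

*All constants depend only on $d,r,p,\varepsilon$.*

*Proof.* The lower bound is Theorem 3.1.

*Step 1: choice of $\phi$.* Choose $0<\gamma\le1/10$ such that
$$(1+\gamma)(1+4\gamma)<(1-\gamma)(1+\varepsilon).\tag{3.9}$$
Put $\ell_k=\frac\gamma5\log_2N_k$. If $\ell_k<2$, let $G_k=0$. Otherwise list $\mathcal G(N_k^{1-\gamma},\ell_k)$ as $g_1,\dots,g_W$, and put
$$G_k(t)=\sum_{\nu=1}^W\chi(y_\nu)\,g_\nu(\ell_ky_\nu),\qquad y_\nu=4Wt-4\nu+2.$$
The summands have disjoint supports in $[0,1]$. By (2.2), $W\ell_k\le CN_k^\gamma$. Bernstein's inequality therefore gives
$$|G_k^{(j)}|\le C_j2^{\ell_k}(W\ell_kN_k^{1-\gamma})^j\le C_j'N_k^{j+1}.$$
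Let $\phi$ be given by Theorem 3.3. Note that each $g_\nu$, restricted to $[-\ell_k,\ell_k]$, equals $G_k$ composed with an affine map into $[0,1]$.

*Step 2: small weights.* We show that, for all $n$ and $B$,
$$E_\phi(n,B)\le C\min\{L,n^{1/d}\}^{-r}.\tag{3.10}$$
Let $P$ be the Taylor polynomial at $0$, of degree $s=8dm$, of the function $f_m$ in Lemma 2.1. On $Q$ we have $|\xi\cdot x|\le dm$. Hence $|f_m-P|\le Cm^de^{-s}$ and $|P|\le Cm^d$ there.

Apply Lemma 3.2 with $\zeta=m^{-r-d}$. It gives error $Cm^{-r}$ for $f$, with at most $(C_1m)^d$ units and weight at most $e^{C_1m}$. Take $m=\lfloor\min\{L,n^{1/d}\}/C_1\rfloor$, and use the zero network if $m=0$. This proves (3.10).

Case (a) follows. So does the general upper bound when $L\le n^{(1+\varepsilon)/d}$, because then $\log L\le\log n$.

*Step 3: large weights.* All remaining assertions follow once we prove that, for $L\ge n^{(1+\varepsilon)/d}$,
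$$E_\phi(n,B)\le C\max\Big\{\Big(\frac{n\log L}{\Lambda(n)}\Big)^{-r/d},\ n^{-r/(d-1)}\Big\}.\tag{3.11}$$
Since $E_\phi\le1$, we may assume that $n$ is large. By decreasing $B$, we may also assume $\log L\le\Lambda(n)n^{1/(d-1)}$. This does not change the right side of (3.11), and for large $n$ it preserves the lower bound on $L$.

Let $k$ be the largest index with $N_k^{1+4\gamma}\le L$, and write $N=N_k$ and $\ell=\ell_k$. Then $L<N^{(1+\gamma)(1+4\gamma)}$ and $\ell\asymp\log L$. For a small constant $c_1\le1$, let $m$ be the largest power of two with
$$m^d\le c_1n\log L/\Lambda(n).$$
For large $n$ we have $2\le m\le n$ and $m^{d-1}\le c_1^{(d-1)/d}n$. By (3.9), also
$$m\le L^{1/(1+\varepsilon)}(\log L)^{1/d}\le N^{1-\gamma}.$$

Given $f\in\Psi$, let $g$ be the approximant in (2.3). If $c_1$ is small enough, it has $J\le n/(2n_0)$ ridge terms. Their profiles belong to $\mathcal G(N^{1-\gamma},\ell)$. Their arguments are bounded on $Q$ by $2d+2\pi\le\ell$. Hence
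$$g(x)=c_0+\sum_{\nu=1}^Jc_\nu G_k(t_\nu(x))$$
for affine maps $t_\nu:Q\to[0,1]$.

The numbers $m$, $J$ and $|c_\nu|$ are bounded by fixed powers of $N$. Theorem 3.3, with $A$ large, therefore gives
$$g=U+P+O(m^{-r})\quad\text{uniformly on }Q.\tag{3.12}$$
Here $U$ is a network with at most $n/2$ units and weight at most $\exp(2N^{1+3\gamma})$. The polynomial $P$ has total degree at most $s=\lfloor(\log_2N)^{1/3}\rfloor$. It follows from (3.12) that $|P|\le H=\exp(3N^{1+3\gamma})$ on $Q$.

Apply Lemma 3.2 to $P$ with $\zeta=H^{-2}$. The error is at most $H^{-1}\le m^{-r}$. The number of additional units is
$$(2s+1)^d\le C\big(n^{1/(d-1)}\log n\big)^{d/3}\le n/2,$$
because $d/(3(d-1))\le2/3$. The total weight is at most
$$H+C^sH^3\le\exp(N^{1+4\gamma})\le B.$$
Thus $E_\phi(n,B)\le Cm^{-r}$, which proves (3.11). ∎

Theorems 3.1 and 3.4 have two consequences for the order in [3].

(i) No admissible activation reaches the order $n^{-r/d}$ unless $\log B\ge cn^{1/d}$. For $p\ge2$ and $\log B=n^{(1+\varepsilon)/d}$, our activation already gives $(n\log n)^{-r/d}$, and no admissible activation does better.

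(ii) Let $0<\alpha\le1/(d-1)$. For every admissible activation, the order $n^{-(1+\alpha)r/d}$ requires $B\ge\exp\exp(cn^\alpha)$. For $p\ge2$, our activation has exactly this order when $B=\exp\exp(n^\alpha)$. No larger $\alpha$ is possible at any cost.

## 4. Conclusion

For $d\ge2$, and with the assumptions of [3] imposed on a compact interval containing the arguments of the units, we have bounded the error from below in terms of both the number of units and the output weights. For $p\ge2$, one activation attains the bound whenever $\log B\notin(n^{1/d},n^{(1+\varepsilon)/d})$. Above this window, each unit is worth about $\log\log B$ linear degrees of freedom, until the ridge order $n^{-r/(d-1)}$ is reached.

A gap of at most $O((\log n)^{r/d})$ remains inside the window, and for $p<2$ outside cases (a) and (c) of Theorem 3.4. The lower bound also covers analytic activations such as the logistic function, when inner weights and thresholds are bounded. The upper bound concerns only the activation constructed here.
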